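\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\def\rr{\mathbb{R}}
\def\cc{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\MM{M_d(\cc)}
\def\tr{\mathrm{tr}}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Bernstein Inequality for Output Statistics of Quantum Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Girotti, Garrahan and Gu\c{t}\u{a} proved a Bernstein-type inequality for the measurement record of a finite dimensional quantum Markov chain whose channel $\Phi$ has a faithful invariant state and an irreducible symmetrization $\Phi^\dagger\Phi$. Their argument estimates every term of a perturbation series. We replace it with an elementary one, which rests on the Cauchy--Schwarz inequality and the largest eigenvalue of a $2\times2$ matrix. This gives: (i) the same inequality, under the same assumptions and with smaller constants, the variance constant being the best that is valid for all such chains, (ii) a short proof of their bound for counting processes with irreducible symmetrized generator, again with a smaller constant, (iii) the corresponding bounds for classical fluxes and for time-dependent, non-adaptive measurements.
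\end{abstract}

\section{Introduction}

In a quantum Markov chain, a system meets a stream of fresh probes, one at a time. Measuring each probe as it leaves produces a classical random sequence $X_1,X_2,\dots$, which is in general neither independent nor Markovian. For irreducible dynamics the time average of $f(X_k)$ converges to a stationary value $\pi(f)$, and its long time fluctuations obey central limit and large deviation theorems, see for instance \cite{HG15}. To draw conclusions from a record of a given length, one needs bounds that hold at finite times.

Such bounds were obtained in continuous time by Benoist, H\"anggli and Rouz\'e \cite{BHR22}, and in both discrete and continuous time by Girotti, Garrahan and Gu\c{t}\u{a} \cite{GGG23}. The main theorem of the latter paper \cite[Theorem 3]{GGG23} concerns a channel $\Phi$ on a finite dimensional system, with a faithful invariant state, such that $\Phi^\dagger\Phi$ is irreducible with spectral gap $\varepsilon$. It says that if $\pi(f)=0$, $\pi(f^2)=b^2$ and $\|f\|_\infty=c$, then
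\begin{equation}\label{eq:old}
\PP_\rho\left(\frac1n\sum_{k=1}^n f(X_k)\geq\gamma\right)\leq N_\rho\exp\left(-n\frac{\gamma^2\varepsilon}{6b^2}\,h\left(\frac{10c\gamma}{3b^2}\right)\right),
\end{equation}
where $N_\rho$ accounts for the initial state $\rho$ and $h$ is the decreasing function
\[
h(x):=\frac{1}{\sqrt{1+x}+x/2+1}=\frac{2}{(1+\sqrt{1+x})^2},\qquad x\geq0.
\]
The only proof of \eqref{eq:old} that we know of is the original one. Following Lezaud \cite{Le98}, it expands the top eigenvalue of a tilted operator in Kato's perturbation series and bounds the coefficients of all orders.

For functions of the state of a classical Markov chain, there are several ways around perturbation theory. Healy \cite{He08} and Chung, Lam, Liu and Mitzenmacher \cite{CLLM12} derive Chernoff bounds by separating the constant and the centered part of a vector. Wagner \cite{Wa08} uses elementary linear algebra to obtain bounds which involve the variance, and his work is the closest classical predecessor of ours. More recently, Huang and Li \cite{HL24} gave a recursive proof under a weaker gap condition, with $bc$ in place of $b^2$; Zhu \cite{Zh26} recovered $b^2$ by resolvent estimates, with large numerical constants; and Kachaiev \cite{Ka26} found a short proof of the sharp Hoeffding bound. In all these works the tilted operator is the product of the transition operator and a multiplication operator. A tilted quantum channel need not factor in this way, so these results do not contain \eqref{eq:old}.

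We borrow the classical separation of constant and centered parts, and observe that no factorization is needed. The difference between the tilted channel and $\Phi$ is a Kraus sum with small real weights, and the Cauchy--Schwarz inequality bounds such a sum as if it were a multiplication operator (Lemma \ref{lem:weights}). The norm of the tilted channel is then at most that of an explicit $2\times2$ matrix. The proof of the main theorem uses nothing beyond linear algebra and Markov's inequality.

In this way we obtain:
\begin{itemize}
\item Inequality \eqref{eq:old} under its original assumptions, with $6$ lowered to $4$ and $10/3$ lowered to $3/2$, {\bf Theorem \ref{theo:main}}.
\item The bound of \cite[Theorem 7]{GGG23} for counting processes with irreducible symmetrized generator, with a smaller constant, {\bf Theorem \ref{theo:count}}.
\item The fact that no constant below $4$ works for all chains, {\bf Proposition \ref{prop:sharp}}.
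\end{itemize}
The Hoeffding-type bound of \cite{GGG23} has a separate martingale proof, which we do not revisit.

Section \ref{sec:prelim} fixes the setting and proves the lemma, and Section \ref{sec:QMC} proves the main theorem and compares the argument with earlier ones. Counting processes are treated in Section \ref{sec:QCP}, some consequences are drawn in Section \ref{sec:ext}, and Section \ref{sec:concl} closes with an open question.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Quantum channels and irreducibility}

Let $\MM$ be the algebra of complex $d\times d$ matrices, with identity $\one$ and uniform (operator) norm $\|\cdot\|$. Fix a finite family of Kraus operators $\{V_i\}_{i\in I}\subseteq\MM$ with $\sum_iV_i^*V_i=\one$. It defines the quantum channel $\Phi(x)=\sum_iV_i^*xV_i$. Our standing assumption in discrete time is the following.

\medskip
\noindent{\bf Hypothesis (H):} there is a state $\sigma>0$ such that $\sum_iV_i\sigma V_i^*=\sigma$.
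\medskip

A channel with a faithful invariant state is \emph{irreducible} if $1$ is a simple eigenvalue of it; equivalent formulations are listed in \cite[Section 2.1]{GGG23}. The numbers $\pi(i):=\tr(\sigma V_i^*V_i)$ form a probability distribution on $I$. For $g:I\to\rr$ we write $\pi(g)=\sum_i\pi(i)g(i)$ and $\|g\|_\infty=\max_i|g(i)|$, and we define the weighted map
\[
\Phi_g(x):=\sum_{i\in I}g(i)\,V_i^*xV_i .
\]

\subsection{KMS-inner product}

We regard $\MM$ as a Hilbert space with the Kubo--Martin--Schwinger (KMS) inner product
\[
\langle x,y\rangle:=\tr(\sigma^{\frac12}x^*\sigma^{\frac12}y).
\]
The symbol $\|\cdot\|_2$ denotes both its norm and the induced norm of linear maps on $\MM$, and $\dagger$ denotes the adjoint. Note that $\|\one\|_2=1$ and $\langle\one,\Phi_g(\one)\rangle=\pi(g)$. Put $\tilde V_i:=\sigma^{\frac12}V_i^*\sigma^{-\frac12}$, so that $\tilde V_i^*\tilde V_i=\sigma^{-\frac12}V_i\sigma V_i^*\sigma^{-\frac12}$. Cyclicity of the trace and (H) give
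\begin{equation}\label{eq:reverse}
\Phi_g^\dagger(x)=\sum_{i\in I}g(i)\,\tilde V_i^*x\tilde V_i,\qquad
\sum_{i\in I}\tilde V_i^*\tilde V_i=\one,\qquad
\tr(\sigma\tilde V_i^*\tilde V_i)=\pi(i).
\end{equation}
Thus $\Phi_g^\dagger$ is a map of the same form as $\Phi_g$, with the same weights and the same $\pi$.

\begin{lemma}\label{lem:weights}
Under (H), every $g:I\to\rr$ satisfies
\begin{enumerate}
\item $\|\Phi_g\|_2\leq\|g\|_\infty$,
\item $\|\Phi_g(\one)\|_2^2\leq\pi(g^2)$ and $\|\Phi_g^\dagger(\one)\|_2^2\leq\pi(g^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For unit vectors $\xi,\zeta\in\cc^d$ we have $\sum_i\|V_i\xi\|^2=\sum_i\|V_i\zeta\|^2=1$, so by Cauchy--Schwarz
\[
|\xi^*\Phi_g(x)\zeta|\leq\|g\|_\infty\|x\|\sum_{i\in I}\|V_i\xi\|\,\|V_i\zeta\|\leq\|g\|_\infty\|x\|.
\]
Hence $\|\Phi_g(x)\|\leq\|g\|_\infty\|x\|$, and by \eqref{eq:reverse} the same holds for $\Phi_g^\dagger$. If $x$ is an eigenvector of $\Phi_g^\dagger\Phi_g$ for its largest eigenvalue $\|\Phi_g\|_2^2$, then $\|\Phi_g\|_2^2\,\|x\|=\|\Phi_g^\dagger\Phi_g(x)\|\leq\|g\|_\infty^2\|x\|$.

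\smallskip\noindent
2. The number $p_{ij}:=\langle V_i^*V_i,V_j^*V_j\rangle$ is the trace of the product of the positive semidefinite matrices $\sigma^{\frac12}V_i^*V_i\sigma^{\frac12}$ and $V_j^*V_j$, so it is nonnegative. Moreover $\sum_jp_{ij}=\sum_jp_{ji}=\pi(i)$. Therefore
\[
\|\Phi_g(\one)\|_2^2=\sum_{i,j\in I}p_{ij}\,g(i)g(j)\leq\sum_{i,j\in I}p_{ij}\,\frac{g(i)^2+g(j)^2}{2}=\pi(g^2).
\]
For $\Phi_g^\dagger$, replace $V_i$ by $\tilde V_i$.
\end{proof}

Since $\Phi(\one)=\Phi^\dagger(\one)=\one$, the channel $\Phi$ preserves both $\cc\one$ and its orthogonal complement $\mathcal F:=\{x:\tr(\sigma x)=0\}$. By the lemma with $g=1$, the eigenvalues of the selfadjoint channel $\Psi:=\Phi^\dagger\Phi$ lie in $[0,1]$. If $\Psi$ is irreducible, its largest eigenvalue on $\mathcal F$ is $1-\varepsilon$, where $\varepsilon\in(0,1]$ is its \emph{spectral gap} (for $d=1$ we set $\varepsilon=1$). Irreducibility will be used only through the resulting bound
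\begin{equation}\label{eq:gap}
\|\Phi(x)\|_2\leq\lambda\|x\|_2\quad\text{for }x\in\mathcal F,\qquad\lambda:=\sqrt{1-\varepsilon}.
\end{equation}

\subsection{Output Process of Quantum Markov Chains}

When the system starts in a state $\rho$, the measurement outcomes have the law
\begin{equation}\label{eq:law}
\PP_\rho(X_1=i_1,\dots,X_n=i_n)=\tr(\rho\,V_{i_1}^*\cdots V_{i_n}^*V_{i_n}\cdots V_{i_1}).
\end{equation}
For $\rho=\sigma$, each $X_k$ has distribution $\pi$. The initial state will enter the bounds through
\[
N_\rho:=\|\sigma^{-\frac12}\rho\sigma^{-\frac12}\|_2 .
\]
Indeed, $\tr(\rho x)=\langle\sigma^{-\frac12}\rho\sigma^{-\frac12},x\rangle$, and so $|\tr(\rho x)|\leq N_\rho\|x\|_2$ for all $x\in\MM$.

\section{Quantum Markov Chains}\label{sec:QMC}

\subsection{Bernstein-type Inequality}

Because $h$ is positive and decreasing, the following theorem implies \eqref{eq:old}.

\begin{theo}\label{theo:main}
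Suppose that (H) holds and that $\Psi=\Phi^\dagger\Phi$ is irreducible, with spectral gap $\varepsilon$. Let $b,c>0$ and let $f:I\to\rr$ satisfy $\pi(f)=0$, $\pi(f^2)=b^2$ and $\|f\|_\infty\leq c$. Then, for all initial states $\rho$, all $\gamma>0$ and all $n\geq1$,
\begin{equation}\label{eq:main}
\PP_\rho\left(\frac1n\sum_{k=1}^nf(X_k)\geq\gamma\right)\leq N_\rho\exp\left(-n\frac{\gamma^2\varepsilon}{4b^2}\,h\left(\frac{3c\gamma}{2b^2}\right)\right).
\end{equation}
\end{theo}

\begin{proof}
There are three steps, of which the second takes the place of perturbation theory.

\medskip\noindent
\textbf{1. The tilted channel.}

\noindent
Fix $0<u<\varepsilon/(3c)$ and put $g:=e^{uf}-1$. The tilted channel is $T:=\Phi_{e^{uf}}=\Phi+\Phi_g$. By \eqref{eq:law},
\begin{equation}\label{eq:mgf}
\EE_\rho\big[e^{u\sum_{k=1}^nf(X_k)}\big]=\tr(\rho\,T^n(\one))\leq N_\rho\|T\|_2^n .
\end{equation}
Let $v:=u/(1-cu/2)$. Using $k!\geq2^{k-1}$ and $|f|\leq c$ in the exponential series, we find
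\begin{equation}\label{eq:taylor}
|g|\leq v|f|,\qquad g-uf\leq\tfrac12uvf^2\leq\tfrac12v^2f^2 .
\end{equation}
Since $cu<1/3$, we have $v<6u/5$ and hence $cv<\varepsilon/2$. As $\lambda\leq1-\varepsilon/2$, it follows that $\kappa:=\lambda+cv<1$.

\medskip\noindent
\textbf{2. Reduction to a $2\times2$ matrix.}

\noindent
Write $T$ in blocks $T_{jk}$ according to $\MM=\cc\one\oplus\mathcal F$, with index $0$ for $\cc\one$ and $1$ for $\mathcal F$. The channel $\Phi$ is block diagonal, so only $\Phi_g$ contributes to $T_{10}$ and $T_{01}$. Lemma \ref{lem:weights}, \eqref{eq:gap}, \eqref{eq:taylor} and $\pi(f)=0$ give
\begin{align*}
\|T_{00}\|_2&=\pi(e^{uf})\leq1+\tfrac12b^2v^2=:a, & \|T_{01}\|_2&\leq\|\Phi_g^\dagger(\one)\|_2\leq bv,\\
\|T_{10}\|_2&\leq\|\Phi_g(\one)\|_2\leq bv, & \|T_{11}\|_2&\leq\lambda+\|\Phi_g\|_2\leq\kappa .
\end{align*}
If the two components of $x$ have norms $p$ and $q$, those of $T(x)$ therefore have norms at most $ap+bvq$ and $bvp+\kappa q$. Hence $\|T\|_2$ is at most the norm $r$ of the matrix
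\[
\begin{pmatrix}a&bv\\ bv&\kappa\end{pmatrix}.
\]
This matrix is symmetric with positive trace, so $r$ is its largest eigenvalue. Thus $r\geq a\geq1$ and $(r-a)(r-\kappa)=b^2v^2$, which gives
\[
r-1\leq b^2v^2\left(\frac12+\frac1{1-\kappa}\right)\leq b^2v^2\left(\frac1{1+\kappa}+\frac1{1-\kappa}\right)=\frac{2b^2v^2}{1-\kappa^2}.
\]
Here $1-\kappa^2=\varepsilon-(\kappa+\lambda)cv\geq\varepsilon-2cv$, and
\[
\frac{u^2}{v^2}(\varepsilon-2cv)=\varepsilon\Big(1-\frac{cu}2\Big)^2-2cu\Big(1-\frac{cu}2\Big)\geq\varepsilon-3cu .
\]
We have shown that
\begin{equation}\label{eq:norm}
\|T\|_2\leq1+\frac{2b^2u^2}{\varepsilon-3cu}\leq\exp\left(\frac{2b^2u^2}{\varepsilon-3cu}\right).
\end{equation}

\medskip\noindent
\textbf{3. Chernoff bound.}

\noindent
Set $A:=4b^2/\varepsilon$ and $C:=3c/\varepsilon$. By Markov's inequality, \eqref{eq:mgf} and \eqref{eq:norm}, the probability in \eqref{eq:main} is at most
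\[
N_\rho\exp\left(-n\left(\gamma u-\frac{Au^2}{2(1-Cu)}\right)\right)\qquad\text{for every }0<u<1/C.
\]
Let $s:=\sqrt{1+2C\gamma/A}$ and choose $u=(1-1/s)/C$. Substituting $\gamma=A(s^2-1)/(2C)$, we get
\begin{equation}\label{eq:legendre}
\gamma u-\frac{Au^2}{2(1-Cu)}=\frac{A(s-1)^2}{2C^2}=\frac{2\gamma^2}{A(1+s)^2}=\frac{\gamma^2}{A}\,h\left(\frac{2C\gamma}{A}\right),
\end{equation}
and \eqref{eq:main} follows.
\end{proof}

\subsection{Comparison to earlier proofs and bounds}

The reduction \eqref{eq:mgf} and the Chernoff step are the same as in \cite{GGG23}. The difference lies in the bound on $\|T\|_2$, which takes up almost all of the original proof. There it requires Perron--Frobenius theory for $T^\dagger T$, Kato's expansion of the top eigenvalue together with its radius of convergence, a count of the terms in each coefficient taken from \cite{Le98}, and five estimates on the Taylor coefficients of $T^\dagger T$. Those estimates depend in turn on a KMS-orthogonal decomposition into positive parts, a norm inequality for differences of positive maps, a contraction theorem for completely positive maps and the operator Jensen inequality. None of these tools is used above. We treat $T-\Phi$ as a single weighted map, so the only function that is expanded is the scalar exponential.

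The individual devices have antecedents. The eigenvector argument in Lemma \ref{lem:weights} is a standard proof of the Schur test for matrices. The operators $\tilde V_i$ and the coupling $(p_{ij})$ both occur in \cite{GGG23}, the latter after an application of operator Jensen. Bounding an operator by the matrix of its block norms is a familiar step in the study of expanders \cite{RVW02}. Classical counterparts of the four block estimates can be found in \cite{He08,CLLM12} and, with the variance, in the proof of \cite[Corollary 3.3]{Zh26}.

Concerning the constants, Lezaud's classical bound \cite[Theorem 3.3]{Le98}, in the form recalled in \cite[Section 3.1.1]{GGG23}, has the rate $\frac{\gamma^2\varepsilon}{4b^2}h(5c\gamma/b^2)$. For small $\gamma$ this is better than the rate in \eqref{eq:old}. The rate in \eqref{eq:main} is larger than both for every $\gamma>0$, so this discrepancy between the classical and the quantum bound disappears.

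\section{Quantum Counting Processes}\label{sec:QCP}

The same splitting applies in continuous time. There it is a version of the variational method for classical Markov processes, see \cite{Wu00,GGW14}. Let $H=H^*$ and $\{L_j\}_{j\in I}$ be matrices in $\MM$, and consider the generator
\[
\mathcal L(x)=\mathrm{i}[H,x]+\sum_{j\in I}\Big(\mathcal J_j(x)-\tfrac12(L_j^*L_jx+xL_j^*L_j)\Big),\qquad\mathcal J_j(x):=L_j^*xL_j .
\]
In place of (H) we assume:

\medskip
\noindent{\bf Hypothesis (H$'$):} there is a state $\sigma>0$ such that $\tr(\sigma\mathcal L(x))=0$ for all $x\in\MM$.
\medskip

Put $\mathcal K:=\mathcal L-\sum_j\mathcal J_j$. By definition of the counting process, a record in $[0,t]$ made of clicks of types $j_1,\dots,j_k$ at times $t_1<\dots<t_k$ has probability density
\begin{equation}\label{eq:density}
\tr\big(\rho\,e^{t_1\mathcal K}\mathcal J_{j_1}e^{(t_2-t_1)\mathcal K}\cdots\mathcal J_{j_k}e^{(t-t_k)\mathcal K}(\one)\big).
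\end{equation}
Fix $i\in I$ and let $N_i(t)$ be the number of clicks of type $i$. Define
\[
\mathcal A:=\tfrac12(\mathcal L+\mathcal L^\dagger),\quad\mathcal B:=\tfrac12(\mathcal J_i+\mathcal J_i^\dagger),\quad m:=\tr(\sigma L_i^*L_i),\quad b:=\|\mathcal B(\one)\|_2,\quad\alpha:=\|\mathcal B\|_2 .
\]
Then $\mathcal A(\one)=0$ by (H$'$), and $\langle\one,\mathcal B(\one)\rangle=m$.

\begin{theo}\label{theo:count}
Suppose that (H$'$) holds and that $\mathcal A$ generates an irreducible semigroup with spectral gap $\varepsilon>0$, so that $\langle x,\mathcal A(x)\rangle\leq-\varepsilon\|x\|_2^2$ for $x\in\mathcal F$. Then, for all states $\rho$ and all $t,\gamma>0$,
\[
\PP_\rho\left(\frac{N_i(t)}t-m\geq\gamma\right)\leq N_\rho\exp\left(-\frac{t\gamma^2}{2\big(m+2b^2/\varepsilon+(1+\alpha/\varepsilon)\gamma\big)}\right).
\]
\end{theo}

In \cite[Theorem 7]{GGG23}, the larger number $\max\{5\alpha/\varepsilon,5/2\}$ stands in place of $1+\alpha/\varepsilon$.

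\begin{proof}
If $m=0$, then $L_i=0$ and $N_i(t)=0$, so let $m>0$. Set $A:=m+2b^2/\varepsilon$ and $C:=1+\alpha/\varepsilon$. For $0<u<1/C$ let $w:=e^u-1$. Then $w\leq u/(1-u/2)$ as in \eqref{eq:taylor}, and hence $\alpha w<\varepsilon$.

Multiplying \eqref{eq:density} by $e^{uN_i(t)}$ replaces each $\mathcal J_i$ by $e^u\mathcal J_i$. Summing the Dyson series, we get $\EE_\rho[e^{uN_i(t)}]=\tr(\rho x_t)$ with $x_t:=e^{t(\mathcal L+w\mathcal J_i)}(\one)$. If the components of $x$ in $\cc\one\oplus\mathcal F$ have norms $p$ and $q$, then maximizing over $q$ gives
\[
\langle x,(\mathcal A+w\mathcal B)(x)\rangle\leq wmp^2+2wbpq-(\varepsilon-\alpha w)q^2\leq rp^2\leq r\|x\|_2^2,\qquad r:=wm+\frac{w^2b^2}{\varepsilon-\alpha w}.
\]
Thus $\frac{d}{dt}\|x_t\|_2^2=2\langle x_t,(\mathcal A+w\mathcal B)(x_t)\rangle\leq2r\|x_t\|_2^2$, and so $\EE_\rho[e^{uN_i(t)}]\leq N_\rho e^{tr}$. The bound on $w$ yields
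\[
r-mu\leq\frac{mu^2}{2(1-u/2)}+\frac{b^2u^2}{\varepsilon(1-u/2)^2-\alpha u(1-u/2)}\leq\frac{Au^2}{2(1-Cu)} .
\]
We conclude by Markov's inequality, the identity \eqref{eq:legendre} and $h(x)\geq1/(2+x)$.
\end{proof}

\section{Extensions and Applications}\label{sec:ext}

\subsection{Fluxes of classical Markov chains}\label{ss:flux}

Let $(Y_k)_{k\geq1}$ be a Markov chain on $\{1,\dots,d\}$ with transition matrix $P=(P_{yz})$, initial law $\nu$ and strictly positive invariant law $(\sigma_y)$, and suppose that $P^\dagger P$ is irreducible. Choose
\[
I=\{(y,z):P_{yz}>0\},\quad V_{(y,z)}=\sqrt{P_{yz}}\,|z\rangle\langle y|,\quad\sigma=\mathrm{diag}(\sigma_y),\quad\rho=\mathrm{diag}(\nu_y).
\]
By \eqref{eq:law}, the output process has the law of $(Y_k,Y_{k+1})_{k\geq1}$, and $\pi(y,z)=\sigma_yP_{yz}$. The Hilbert space $\MM$ is the orthogonal sum of the diagonal matrices, which form a copy of $\ell^2(\sigma)$, and the matrices with zero diagonal. In this decomposition $\Phi=P\oplus0$, so $\Psi$ is irreducible and has the same gap as $P^\dagger P$. Therefore \eqref{eq:main} holds for the empirical flux $\frac1n\sum_{k=1}^nf(Y_k,Y_{k+1})$, with $N_\rho=\|d\nu/d\sigma\|_{\ell^2(\sigma)}$. This improves the constants in \cite[Proposition 8]{GGG23}.

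\subsection{Optimality of the variance constant}

The two-state chain, which is the usual extremal example in the classical theory \cite{LP04}, shows that the first constant in \eqref{eq:main} cannot be lowered.

\begin{prop}\label{prop:sharp}
Let $K>0$ and $K'\geq0$. If Theorem \ref{theo:main} holds for all chains satisfying its assumptions with the rate $\frac{\gamma^2\varepsilon}{Kb^2}h(K'c\gamma/b^2)$ in the exponent, then $K\geq4$.
\end{prop}

\begin{proof}
In Section \ref{ss:flux}, take two states labelled $\pm1$, with $P_{yz}=(1+\lambda yz)/2$ for some $0<\lambda<1$. Let $f(y,z)=y$ and $\rho=\sigma=\one/2$. Then $b=c=N_\rho=1$, $\varepsilon=1-\lambda^2$ and $\EE[Y_jY_k]=\lambda^{|j-k|}$. By the central limit theorem for finite irreducible Markov chains, $n^{-1/2}\sum_{k=1}^nY_k$ converges in law to a centered Gaussian variable $Z$ with variance $\sum_{k\in\mathbb Z}\lambda^{|k|}=(1+\lambda)^2/\varepsilon$. Take $\gamma=t/\sqrt n$ and let $n\to\infty$. Since $h(0)=1/2$, we get $\PP(Z\geq t)\leq e^{-t^2\varepsilon/(2K)}$ for all $t>0$. On the other hand, $t^{-2}\log\PP(Z\geq t)\to-\varepsilon/(2(1+\lambda)^2)$ as $t\to\infty$. Hence $K\geq(1+\lambda)^2$, and we let $\lambda\to1$.
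\end{proof}

\subsection{Time-dependent and Imperfect Measurements}

Let $\Phi$ be as in Theorem \ref{theo:main}. Suppose that the $k$-th measurement uses its own Kraus decomposition of $\Phi$, fixed in advance, with stationary outcome law $\pi_k$. Let $f_k$ be a function of its outcome with $\pi_k(f_k)=0$ and $\|f_k\|_\infty\leq c$. In \eqref{eq:mgf}, the power $T^n$ becomes a product $T_1\cdots T_n$. Each factor satisfies \eqref{eq:norm} with $\pi_k(f_k^2)$ in place of $b^2$, since Step 2 does not need $b>0$. Hence \eqref{eq:main} holds for $\frac1n\sum_{k=1}^nf_k(X_k)$ whenever $b^2:=\frac1n\sum_{k=1}^n\pi_k(f_k^2)>0$. An imperfect measurement assigns several Kraus operators to one outcome, and is covered by taking $f_k$ constant on each such group. This gives the Bernstein-type bound of \cite[Section 5.3]{GGG23} with the new constants.

\section{Conclusions and Outlook}\label{sec:concl}

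The Bernstein-type inequality of \cite{GGG23} follows from two elementary bounds on weighted Kraus sums and one quadratic equation, and this route also gives the best universal variance constant. Like the original proof, it controls one time step at a time in the KMS norm, and for this reason it needs a gap for $\Phi^\dagger\Phi$. For classical chains, a lower bound on $\Id-P$ over centered functions is already enough for a Bernstein inequality \cite{HL24,Zh26}. We leave open whether Lemma \ref{lem:weights} can be combined with those methods to cover every irreducible channel.

\end{document}
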